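\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\DeclareMathOperator{\Real}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{An elementary proof of the multiplicity-induced-dominancy for scalar first-order retarded equations with two delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In several families of linear time-delay systems, a real characteristic root of the largest possible multiplicity is automatically a rightmost root. This is known as multiplicity-induced-dominancy (MID). Fueyo, Mazanti, Boussaada, Chitour, and Niculescu established this property for the scalar first-order retarded equation with two delays, by following the roots as the ratio of the delays varies. In this paper, we give a short direct proof of their theorem: for any two distinct positive delays, a real triple root lies strictly to the right of every other root. We write the characteristic equation as an equality between the values of one function at the two delays, and we exclude this equality by showing, with the Cauchy--Schwarz inequality, that the modulus of that function is strictly decreasing. The argument also applies to multiple real roots of equations with more delays, under an explicit inequality on the coefficients.
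\end{abstract}

\section{Introduction}

Delay-differential equations describe processes whose evolution depends on their past, such as feedback loops in which measurements reach the controller late. A linear time-invariant equation of retarded type with finitely many delays is exponentially stable exactly when every root of its characteristic function has negative real part \citep[Chapter~7]{Hale}. This function is a quasipolynomial and usually has infinitely many roots, whereas a designer can tune only finitely many coefficients. One therefore wants to prescribe a few roots and be sure that all the others lie to their left.

One way of doing so is to prescribe a single real root with the largest possible multiplicity. When this forces the root to be the rightmost one, the system is said to have the \emph{multiplicity-induced-dominancy} (MID) property. For equations with one delay, the property was obtained from integral factorizations of the characteristic function in \citet{BUN} for order one and in \citet{BTNUV} for a class of order two. The argument principle was used for second-order equations in \citet{BNEPT}, and Kummer functions for arbitrary order in \citet{MBN}.

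The subject of this paper is the equation with two delays
\begin{equation}
\label{eq:syst}
y'(t) + a_0 y(t) + a_1 y(t - \tau_1) + a_2 y(t - \tau_2) = 0,
\end{equation}
with real coefficients and $0 < \tau_1 < \tau_2$. Its characteristic function is
\begin{equation}
\label{eq:Delta}
\Delta(s) = s + a_0 + a_1 e^{-s \tau_1} + a_2 e^{-s \tau_2},
\end{equation}
and no root of $\Delta$ has multiplicity greater than $3$ \citep[Part Three, Problem~206.2]{PS}. The MID property for \eqref{eq:syst} is due to Fueyo, Mazanti, Boussaada, Chitour, and Niculescu. In \citet{F21}, they proved it for $\tau_1/\tau_2 = 1/2$ by the argument principle and for $\tau_1/\tau_2 \leq 2/3$ by continuation of roots, and they stated the general result, their Theorem~7, with a sketch of proof. The complete proof, the only earlier one known to us, is in \citet[Proposition~3.6 and Appendix~A]{F23}. It shows that a failure of dominance would produce a branch of roots to the right of the triple root, parametrized by $\tau_1/\tau_2$, and then excludes this branch by studying the limit $\tau_1/\tau_2 \to 1$.

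We prove the same theorem from one inequality of calculus, with no continuation of roots, crossing analysis, or limiting equation. Section~\ref{sec:basic} rewrites $\Delta$ in a form that separates the two delays, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:more} records what the argument gives for more delays. The only fact about delay equations that we use is the stability criterion recalled above, and it serves only to pass from dominance to exponential stability.

\section{Definitions and a preliminary result}
\label{sec:basic}

We use the same notion of strict dominance as \citet{F21}.

\begin{defn}
A real root $s_0$ of a function $\Delta\colon \mathbb C \to \mathbb C$ is \emph{strictly dominant} if every other root $s$ of $\Delta$ satisfies $\Real s < s_0$.
\end{defn}

For $z \in \mathbb C$, define $f_z\colon (0, +\infty) \to \mathbb C$ by
\begin{equation}
\label{eq:f}
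f_z(t) = \frac{e^{-tz} - 1 + tz}{t^2}.
\end{equation}
The next proposition expresses $\Delta$ through this Taylor remainder, in the spirit of the single-delay factorizations of \citet{BUN, BTNUV}.

\begin{prop}
\label{prop:difference}
Let $\Delta$ be given by \eqref{eq:Delta}, and let $s_0 \in \mathbb R$ be a root of $\Delta$ of multiplicity $3$. Then there is a constant $c \neq 0$ such that, for every $z \in \mathbb C$,
\begin{equation}
\label{eq:difference}
\Delta(s_0 + z) = c \bigl(f_z(\tau_1) - f_z(\tau_2)\bigr).
\end{equation}
\end{prop}

\begin{proof}
Set $c_j = a_j \tau_j^2 e^{-s_0 \tau_j}$ for $j = 1, 2$. Then
\begin{equation}
\label{eq:Taylor}
\Delta(s_0 + z) = c_1 f_z(\tau_1) + c_2 f_z(\tau_2),
\end{equation}
because the two sides differ by an affine function of $z$ and both are $O(z^2)$ as $z \to 0$. Moreover, $c_1 + c_2 = \Delta''(s_0) = 0$. This gives \eqref{eq:difference} with $c = c_1$, and $c \neq 0$ since $\Delta$ is not identically zero.
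\end{proof}

\section{Arbitrary delay ratio}
\label{sec:main}

By \eqref{eq:difference}, the point $s_0 + z$ is a root of $\Delta$ only if $f_z$ takes the same value at $\tau_1$ and $\tau_2$. We rule this out for nonzero $z$ in the closed right half-plane by showing that $\abs{f_z}$ is strictly decreasing.

\begin{thm}[\citealp{F21, F23}]
\label{thm:main}
Let $a_0, a_1, a_2 \in \mathbb R$ and $0 < \tau_1 < \tau_2$, and let $\Delta$ be given by \eqref{eq:Delta}. Every root $s_0 \in \mathbb R$ of $\Delta$ of multiplicity $3$ is strictly dominant. If such a root is negative, then \eqref{eq:syst} is exponentially stable.
\end{thm}

\begin{proof}
We begin with an inequality for the exponential function.

\begin{claim}
\label{claim:ineq}
If $\Real w \geq 0$, then $\abs{1 - (1 + w) e^{-w}} \leq \abs{e^{-w} - 1 + w}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:ineq}]
Put $x = \Real w$ and $u = 1 - e^{-w}$, so that the claim reads $\abs{u - w e^{-w}} \leq \abs{w - u}$. Expanding the squares gives
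\begin{equation}
\label{eq:squares}
\begin{aligned}
\abs{w - u}^2 - \abs{u - w e^{-w}}^2
& = \abs{w}^2 (1 - e^{-2x}) - 2 \Real\bigl(w (1 - e^{-w}) \overline{u}\bigr) \\
& = \abs{w}^2 (1 - e^{-2x}) - 2 x \abs{u}^2.
\end{aligned}
\end{equation}
This quantity is nonnegative. Indeed, $u = w \int_0^1 e^{-\theta w} \, d\theta$ and $x \geq 0$, so the Cauchy--Schwarz inequality yields
\[
2 x \abs{u}^2 \leq 2 x \abs{w}^2 \int_0^1 e^{-2 \theta x} \, d\theta = \abs{w}^2 (1 - e^{-2x}). \qedhere
\]
\end{proof}

\begin{claim}
\label{claim:monotone}
If $\Real z \geq 0$ and $z \neq 0$, then $\abs{f_z}$ is strictly decreasing on $(0, +\infty)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:monotone}]
Write $f = f_z$. Differentiating $t f(t) = z + (e^{-tz} - 1)/t$ with respect to $t$, we get
\[
f(t) + t f'(t) = \frac{1 - (1 + tz) e^{-tz}}{t^2}.
\]
Hence Claim~\ref{claim:ineq} with $w = tz$ says that $\abs{f(t) + t f'(t)} \leq \abs{f(t)}$. Squaring, cancelling $\abs{f(t)}^2$, and dividing by $t$, we obtain
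\[
\frac{d}{dt} \abs{f(t)}^2 = 2 \Real\bigl(f'(t) \overline{f(t)}\bigr) \leq - t \abs{f'(t)}^2.
\]
Thus $\abs{f(t_2)} < \abs{f(t_1)}$ whenever $0 < t_1 < t_2$, unless $f$ is constant on $[t_1, t_2]$. But $f$ cannot be constant there, since the third derivative of $t^2 f(t)$ is $-z^3 e^{-tz} \neq 0$.
\end{proof}

Now let $z \neq 0$ satisfy $\Real z \geq 0$. Claim~\ref{claim:monotone} gives $f_z(\tau_1) \neq f_z(\tau_2)$, so $\Delta(s_0 + z) \neq 0$ by Proposition~\ref{prop:difference}. Therefore $s_0$ is strictly dominant. If $s_0 < 0$, all roots of $\Delta$ have negative real part, and so \eqref{eq:syst} is exponentially stable.
\end{proof}

Claim~\ref{claim:ineq} is a form of a classical fact. For $\Real w > 0$, the quantity \eqref{eq:squares} divided by $\abs{w u}^2$ is the real part of $\coth(w/2) - 2/w$, whose positivity also follows from the partial fraction expansion of $\coth$. The contribution of this paper is to read that fact as a differential inequality in the delay and to combine it with \eqref{eq:difference}.

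The link with the earlier proof can be seen from the formula $-t^3 f_z'(t) = w - 2 + (w + 2) e^{-w}$, where $w = tz$. Its right-hand side is the neutral quasipolynomial that \citet{F21} obtain as $\tau_1/\tau_2 \to 1$. Their argument for the general case uses the location of its roots and a second-order expansion of the branches that end at them. The proof above needs no information on where those roots lie.

\section{More than two delays}
\label{sec:more}

With three delays, \citet[Section~6]{F23} give a numerical example in which a root of maximal multiplicity $4$ is not strictly dominant. Claim~\ref{claim:monotone} still provides a sufficient condition for dominance, which applies to any number of delays and also to double roots.

\begin{prop}
\label{prop:more}
Let $N \geq 2$, $a_0, \dotsc, a_N \in \mathbb R$, and $0 < \tau_1 < \dotsb < \tau_N$. Let $s_0 \in \mathbb R$ be a root of multiplicity at least $2$ of $\Delta_N(s) = s + a_0 + \sum_{j=1}^N a_j e^{-s \tau_j}$, and set $c_j = a_j \tau_j^2 e^{-s_0 \tau_j}$ for $1 \leq j \leq N$. If
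\begin{equation}
\label{eq:condition}
\abs{c_2} + \dotsb + \abs{c_N} \leq \abs{c_1},
\end{equation}
then $s_0$ is a strictly dominant root of $\Delta_N$.
\end{prop}

\begin{proof}
The argument for \eqref{eq:Taylor} gives $\Delta_N(s_0 + z) = \sum_{j=1}^N c_j f_z(\tau_j)$. Since $\Delta_N$ is not identically zero, \eqref{eq:condition} forces $c_1 \neq 0$. If $z \neq 0$ and $\Real z \geq 0$, then \eqref{eq:condition} and Claim~\ref{claim:monotone} yield
\[
\abs{\Delta_N(s_0 + z)} \geq \abs{c_1} \bigl(\abs{f_z(\tau_1)} - \abs{f_z(\tau_2)}\bigr) > 0. \qedhere
\]
\end{proof}

Since $\Delta_N''(s_0) = c_1 + \dotsb + c_N$, condition \eqref{eq:condition} holds whenever $s_0$ has multiplicity at least $3$ and $a_2, \dotsc, a_N$ have the same sign. For $N = 2$ this sign condition is automatic, which is why Theorem~\ref{thm:main} needs no further hypothesis.

\end{document}
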